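\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pto}{\overset{P}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\allowdisplaybreaks

\title[Likelihood ratio test with arbitrary jump measures]{Likelihood Ratio Test for Jump-Diffusion Processes with Arbitrary Jump Measures: A Necessary and Sufficient Sampling Condition}
\author{Claude}
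\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study maximum likelihood estimation and likelihood ratio tests for a multidimensional ergodic jump-diffusion process observed at $n$ times with step $h_n$, where $h_n\to0$ and $nh_n\to\infty$. The drift, the diffusion coefficient, the jump sizes and the jump intensity may all depend on the parameter. Only moment conditions are imposed on the underlying jump measure. It may be infinite or singular, and the support of the jumps may move with the parameter. In the class of smooth elliptic models with an injective jump coefficient, we prove that the likelihood ratio statistic has its $\chi^2$ limit for every model if and only if $nh_n^{2+\delta}\to\infty$ for some $\delta>0$. This reverses the usual balance condition $nh_n^2\to0$. When the condition holds, the experiment is locally asymptotically normal and the maximum likelihood estimator is efficient. When it fails, there is an Ornstein--Uhlenbeck model with a smooth positive jump density in which a true hypothesis is rejected with probability tending to one along a subsequence. Finally, for finer sampling we construct modified tests that keep the $\chi^2$ limit for arbitrary jump laws.
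\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a $d$-dimensional solution, on a stochastic basis $(\Omega,\cF,(\cF_t)_{t\ge0},P)$, of
\begin{equation}\label{model}
dX_t=b(X_t,\theta)dt+a(X_t,\theta)dW_t+\int_E c(X_{t-},z,\theta)\{N(dt,dz)-\nu(dz)dt\}.
\end{equation}
Here $W$ is a multidimensional standard Brownian motion, $\nu$ is a $\sigma$-finite measure on a Borel subset $E$ of a Euclidean space, and $N$ is a Poisson random measure, independent of $W$, with intensity
\[
\nu_\theta(dz)dt=e^{\kappa(z,\theta)}\nu(dz)dt .
\]
The measure $\nu$ and the functions $a,b,c,\kappa$ are known. The parameter ranges over a compact convex set $\Theta\subset\R^m$, and its true value $\theta_0$ is an interior point. We observe $X$ at the times $t_i=ih_n$, $0\le i\le n$. Throughout, $h_n\to0$ and $T=nh_n\to\infty$. We ask when likelihood ratio tests for $\theta$ can be calibrated by the $\chi^2$-distribution, whatever the law of the jumps may be.

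For finite jump activity, \citet{SY} and \citet{OY} obtained asymptotically normal estimators by using a threshold to decide which increments contain a jump. \citet{NKU} introduced adaptive estimators with several thresholds and proved that the resulting quasi-likelihood ratio test has a $\chi^2$ limit. \citet{OU} proved local asymptotic normality (LAN), and with it the efficiency of the threshold estimators. These results share two restrictions. First, the jumps must form a regular statistical model: they have a Lebesgue density that is smooth in the parameter and whose support is fixed. This excludes jumps of unknown fixed size, uniform jumps with an unknown endpoint, and vector jumps generated by a few factors with unknown loadings. Second, the step must satisfy $nh_n^2\to0$ or a stronger condition.

Other work treats particular parameters or particular jump laws. \citet{KNT} proved LAN for a drift parameter. \citet{AG} estimated drift and diffusion parameters with slowly decreasing steps, and \citet{JS} studied approximate martingale estimating functions. \citet{AJ} computed the small-time Fisher information in families of L\'evy processes. \citet{BC} proved LAN for the sum of a Brownian motion and a stable process, and obtained rate-optimal estimators for locally stable equations. On a fixed time interval, \citet{CDG} showed that individual jumps are estimable at rate $\sqrt n$. To our knowledge, no limit theory has been available for jump parameters under a general jump measure.

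We show that such a theory exists exactly when the sampling is not too fine. The relevant condition is
\begin{equation}\label{maincond}
nh_n^{2+\delta}\to\infty\quad\text{for some }\delta>0 .
\end{equation}
Our results are as follows.
\begin{enumerate}
\item Under \eqref{maincond}, for every jump measure, the model is LAN, the maximum likelihood estimator is efficient, and the likelihood ratio statistic of every smooth hypothesis has a $\chi^2$ limit (Theorems \ref{thm:lan} and \ref{thm:wilks}). The rate of estimation depends on the jump measure and can be $\sqrt n$ for a jump parameter. The test uses neither this rate nor a threshold.
\item For every sequence $(h_n)$ that violates \eqref{maincond}, there is a fixed model in which the likelihood ratio statistic is not even tight under the null hypothesis (Theorem \ref{thm:nec}).
\item For any sampling scheme, a test on a sparser grid has the $\chi^2$ limit (Corollary \ref{cor:sub}). Under the sampling condition of \citet{NKU} and finite jump activity, a combination of two grids also retains the precision of their procedure, with no regularity of the jump law (Theorem \ref{thm:two}).
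\end{enumerate}

Condition \eqref{maincond} compares two lengths. The Brownian motion blurs each jump by about $\sqrt{h_n}$, while the data locate $\theta$ to within about $T^{-1/2}$ or better. Irregularities of the jump law become invisible when $T^{-1/2}\ll\sqrt{h_n}$, that is, when $nh_n^2$ is large.

That Gaussian smoothing regularizes an i.i.d.\ location model is an idea of \citet{Stone}. \citet{GLPV} developed it into a theory based on the smoothed Fisher information. In our problem the transition density is not a convolution, and the information matrix has eigenvalues of different and unspecified orders. The main new tool is Proposition \ref{prop:key}. It bounds every higher derivative of the transition density by the score in the same direction, so the information never has to be evaluated. The representation of derivatives of the density by Malliavin weights follows \citet{Gobet}.

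Section \ref{sec:ass} lists the notation and assumptions. Section \ref{sec:mle} treats estimation and Section \ref{sec:test} treats testing. Section \ref{sec:ex} gives examples, and Section \ref{sec:proof} contains the proofs.

\section{Notation and assumptions}\label{sec:ass}

We use the following notation.
\begin{enumerate}
\item[1.] We write $h=h_n\le1$, $S=aa^\top$, $\Delta X_i=X_{t_i}-X_{t_{i-1}}$ and $\Delta W_i=W_{t_i}-W_{t_{i-1}}$. The identity matrix is $\mathrm{Id}$, and $\mathcal N$ denotes a normal law.
\item[2.] For $u\in\R^m$, $\partial_u=u^\top\partial_\theta$. The tensor of $j$-th spatial derivatives of $f$ is $\nabla^jf$.
\item[3.] $C$ denotes a positive constant and $R$ a function of the form $C(1+|x|)^C$. They may change from line to line. They may depend on the model and on fixed exponents or orders of differentiation, but not on $n$ or $h$. A bound containing $\ep$ is asserted for every $\ep>0$.
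\item[4.] $\cC$ is the space of $C^\infty$ functions on $\R^d$ whose derivatives of every order have at most polynomial growth. For $f\in\cC$, with $c=c(x,z,\theta)$,
\begin{align*}
\cL_\theta f(x)&=b\cdot\nabla f(x)+\tfrac12\tr(S\nabla^2f(x))+\int_E\big[\{f(x+c)-f(x)\}e^{\kappa}-c\cdot\nabla f(x)\big]\nu(dz),\\
\Gamma_\theta f(x)&=\nabla f(x)^\top S\,\nabla f(x)+\int_E\{f(x+c)-f(x)\}^2\nu_\theta(dz).
\end{align*}
Thus $\cL_\theta$ is the generator of $X$. Its semigroup is denoted by $P^\theta_t$.
\end{enumerate}

In the first two assumptions, $\theta$ ranges over a bounded open convex set $\Theta'\supset\Theta$, and all bounds are uniform in $(z,\theta)$.
\begin{enumerate}
\item[{\bf[A1]}] There is a Borel function $\zeta:E\to(0,\infty)$ such that $\int\zeta^q(1+\sup_\theta e^\kappa)d\nu<\infty$ for all $q\ge2$ and the following holds. The functions $a$, $b$, $c/\zeta$ and $\kappa/\zeta$ are Borel, and $C^\infty$ in $(x,\theta)$. Each of them, and each of their partial derivatives in $(x,\theta)$, is bounded by some $R$. Their first derivatives in $x$ are bounded.
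\item[{\bf[A2]}] $S$ and $\mathrm{Id}+\partial_xc$ are invertible, with $|S^{-1}|\le R$ and $|(\mathrm{Id}+\partial_xc)^{-1}|\le C(1+\zeta)$.
\item[{\bf[A3]}] Under $\theta_0$, $X$ is stationary, its marginal law $\pi$ has moments of all orders, and its strong mixing coefficient at lag $t$ is at most $Ce^{-t/C}$.
\item[{\bf[A4]}] For each $\theta\in\Theta\setminus\{\theta_0\}$ there are $f\in\cC$ and $x\in\operatorname{supp}\pi$ with $\cL_\theta f(x)\ne\cL_{\theta_0}f(x)$. For each $u\ne0$ there are $f\in\cC$ and $x\in\operatorname{supp}\pi$ with $\partial_u\cL_{\theta_0}f(x)\neq0$.
\item[{\bf[A5]}] For all $x\in\R^d$ and $z,z'\in E$,
\begin{gather*}
|\partial_\theta c(x,z,\theta_0)|\le R\,|c(x,z,\theta_0)|,\\
|\partial_\theta c(x,z,\theta_0)-\partial_\theta c(x,z',\theta_0)|\le R\,|c(x,z,\theta_0)-c(x,z',\theta_0)|.
\end{gather*}
\end{enumerate}

We consider three conditions on the sampling step.
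\begin{enumerate}
\item[{\bf[B1]}] $nh_n^{2+\delta}\to\infty$ for some $\delta>0$.
\item[{\bf[B2]}] $nh_n^{3+\delta}\to\infty$ for some $\delta>0$.
\item[{\bf[B3]}] $nh_n^{1+\delta}\to0$ for some $\delta\in(0,1)$.
\end{enumerate}

\begin{rmk}
The measure $\nu$ may be atomic, singular continuous, or carried by a submanifold, and the jumps may have infinite variation. The same component of $\theta$ may enter several coefficients. Criteria for {\bf[A3]} are given by \citet{Masuda07}. Assumption {\bf[A4]} says that the generator identifies $\theta_0$, globally and to first order. Condition {\bf[B3]} is the one used by \citet{NKU}.
\end{rmk}

\begin{rmk}
Assumption {\bf[A5]} is a quantitative form of the usual requirement that $z\mapsto c(x,z,\theta)$ be an injection into $\R^d\setminus\{0\}$. It holds for every L\'evy-driven equation, $c(x,z,\theta)=c_1(x,\theta)z$, in which the matrix $c_1(x,\theta_0)$ has a left inverse bounded by $R$. The matrix need not be square. It also holds whenever $c$ does not depend on $\theta$. For instance, normal jumps with unknown intensity, mean and variance are covered by $c=z$, $\nu=\mathcal N(0,1)$ and $\zeta=1+z^2$.
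\end{rmk}

\section{Maximum likelihood estimation}\label{sec:mle}

Under {\bf[A1]} and {\bf[A2]}, the transition law over a step $h$ has a density $p_\theta(x,y)$ that is smooth in $(\theta,y)$; see Lemma \ref{lem:dens}. We define
\[
l_n(\theta)=\sum_{i=1}^n\log p_\theta(X_{t_{i-1}},X_{t_i}),\qquad
J_n=\E\big[\partial_\theta l_n(\theta_0)\,\partial_\theta l_n(\theta_0)^\top\big].
\]
Let $\hat\theta_n$ be any measurable maximizer of $l_n$ on $\Theta$. The likelihood is conditional on $X_0$, and under local alternatives $X_0$ keeps the law $\pi$.

\subsection{Fisher information}

For $u\in\R^m$ put
\[
\mathcal I(u)=\int\sup_{f\in\cC}\big\{2\partial_u\cL_{\theta_0}f(x)-\Gamma_{\theta_0}f(x)\big\}\,\pi(dx)\in[0,\infty].
\]
The integrand is lower semicontinuous, hence measurable.

\begin{prop}\label{prop:info}
Assume {\bf[A1]}--{\bf[A4]}.
\begin{enumerate}
\item[(i)] For large $n$, all eigenvalues of $J_n$ lie between $T/C$ and $Cnh^{-\ep}$.
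\item[(ii)] If $u_n\to u$, then $\liminf T^{-1}u_n^\top J_nu_n\ge\mathcal I(u)$.
\item[(iii)] Suppose that for each $x$ in a set of positive $\pi$-measure, either $\partial_uS(x,\theta_0)\ne0$, or there is $f\in\cC$ with $\Gamma_{\theta_0}f(x)=0$ and $\partial_u\cL_{\theta_0}f(x)\ne0$. Then $\liminf n^{-1}u^\top J_nu>0$.
\end{enumerate}
\end{prop}

\begin{rmk}\label{rmk:regular}
Consider a regular model as in \citet{NKU}. There $\theta=(\alpha,\beta)$ and $a=a(x,\alpha)$, the drift $b^\circ=b-\int c\,d\nu$ between jumps depends on $\beta$, and the jumps from $x$ have intensity $\Psi_\beta(y,x)dy$. Let $u=(0,u_\beta)$ and $f=\phi(\cdot-x)$, where $\phi\in C_c^\infty$ and $\phi(0)=0$. With $g=\nabla\phi(0)$,
\[
\partial_u\cL_{\theta_0}f(x)=g\cdot\partial_ub^\circ+\int\phi\,\partial_u\Psi\,dy,\qquad
\Gamma_{\theta_0}f(x)=g^\top Sg+\int\phi^2\Psi\,dy .
\]
The pairs $(g,\phi)$ are dense in $\R^d\times L^2(\Psi dy)$. Therefore
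\[
\mathcal I(u)\ge\int\Big\{(\partial_ub^\circ)^\top S^{-1}\partial_ub^\circ+\int\frac{(\partial_u\Psi)^2}{\Psi}dy\Big\}\pi(dx)=:u_\beta^\top I_{b,c}\,u_\beta .
\]
The matrix $I_{b,c}$ is the information for $\beta$ in the regular theory.
\end{rmk}

\subsection{Asymptotic normality and efficiency}

Let $\Delta_n=J_n^{-1/2}\partial_\theta l_n(\theta_0)$. We use the following condition.
\begin{enumerate}
\item[{\bf[C]}] Either {\bf[A5]} and {\bf[B1]} hold, or {\bf[B2]} holds.
\end{enumerate}

\begin{thm}\label{thm:lan}
Assume {\bf[A1]}--{\bf[A4]} and {\bf[C]}. Then $\Delta_n\dto\mathcal N(0,\mathrm{Id})$, and for every $C>0$,
\[
\sup_{|w|\le C}\Big|l_n(\theta_0+J_n^{-1/2}w)-l_n(\theta_0)-w^\top\Delta_n+\tfrac12|w|^2\Big|\pto0 .
\]
Moreover, $J_n^{1/2}(\hat\theta_n-\theta_0)=\Delta_n+o_P(1)$.
\end{thm}

Thus the model is LAN with norming $J_n^{-1/2}$, and $\hat\theta_n$ is efficient in the sense of H\'ajek and Le Cam.

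\begin{rmk}
We compare the setting with those of \citet{SY}, \citet{OY}, \citet{OU} and \citet{NKU}.
\begin{enumerate}
\item[(i)] We require no jump density, no fixed support, no finite activity and no finite Fisher information of the jump law. The step may tend to zero arbitrarily slowly.
\item[(ii)] We require more smoothness of the coefficients in $(x,\theta)$, an invertible flow, and exponential mixing. The condition on $\kappa$ does not allow an unknown index of jump activity.
\item[(iii)] The results concern the exact likelihood, which must in general be evaluated numerically. For Ornstein--Uhlenbeck models this is a Fourier inversion.
\end{enumerate}
\end{rmk}

\section{Likelihood ratio test}\label{sec:test}

Let $\Theta_0$ be a nonempty closed subset of $\Theta$. We test
\[
H_0:\ \theta_0\in\Theta_0\qquad\text{against}\qquad H_1:\ \theta_0\notin\Theta_0
\]
with the statistic $\Lambda_n=2\{\sup_\Theta l_n-\sup_{\Theta_0}l_n\}$. Under $H_0$ we suppose that, near $\theta_0$, the set $\Theta_0$ is a $C^2$ submanifold of codimension $r\ge1$. A simple hypothesis is the case $r=m$. Nonlinear constraints that link diffusion, drift and jump parameters are allowed.

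\subsection{Asymptotic distribution and consistency of the test}

\begin{thm}\label{thm:wilks}
Assume {\bf[A1]}--{\bf[A4]} and {\bf[C]}.
\begin{enumerate}
\item[(i)] Under $H_0$, $\Lambda_n\dto\chi_r^2$.
\item[(ii)] Let $\theta_0\in\Theta_0$, let $\mathcal T$ be the tangent space of $\Theta_0$ at $\theta_0$, and let $\Pi_n$ be the orthogonal projection onto $(J_n^{1/2}\mathcal T)^\perp$. Under $\theta_0+J_n^{-1/2}w$, the Kolmogorov distance between the law of $\Lambda_n$ and the $\chi^2_r$ law with noncentrality $|\Pi_nw|^2$ tends to zero.
\item[(iii)] Under $H_1$, $\Lambda_n\pto\infty$.
\end{enumerate}
\end{thm}

\subsection{Necessity of the sampling condition}

Let $Z$ be a real compound Poisson process with L\'evy measure $\nu$. Consider
\begin{equation}\label{ou}
dX_t=-X_tdt+dW_t+\theta\,dZ_t,\qquad\Theta=[\tfrac12,2],\qquad\theta_0=1,\qquad\Theta_0=\{1\}.
\end{equation}
If $\nu\neq0$ has moments of all orders, the stationary solution satisfies {\bf[A1]}--{\bf[A5]}; see Section \ref{sec:ex}.

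\begin{thm}\label{thm:nec}
Suppose that {\bf[B1]} fails. Then there is a finite measure $\nu$, with a positive $C^\infty$ density and moments of all orders, such that in the model \eqref{ou}, under $H_0$, $\Lambda_{n_k}\pto\infty$ along a subsequence $(n_k)$.
\end{thm}

Theorems \ref{thm:wilks} and \ref{thm:nec} together give the characterization.

\begin{cor}
For a sequence with $h_n\to0$ and $nh_n\to\infty$, the following are equivalent.
\begin{enumerate}
\item[(a)] $nh_n^{2+\delta}\to\infty$ for some $\delta>0$.
\item[(b)] In every model satisfying {\bf[A1]}--{\bf[A5]}, $\Lambda_n\dto\chi^2_r$ under every hypothesis $H_0$ as above.
\item[(c)] In every model satisfying {\bf[A1]}--{\bf[A5]}, $\Lambda_n$ is tight when $\Theta_0=\{\theta_0\}$.
\end{enumerate}
\end{cor}

We do not claim that {\bf[B2]} is sharp in the absence of {\bf[A5]}.

\subsection{The case of finer sampling}

Put $K=\lceil T^{-1/3}/h\rceil$, $\bar h=Kh$ and $\bar n=\lfloor n/K\rfloor$. Let $\bar l_n$, $\bar J_n$, $\bar\Delta_n$ and $\bar\Lambda_n$ be computed from $(X_{j\bar h})_{0\le j\le\bar n}$. We have $\bar h\to0$, $\bar n\bar h\sim T$ and $\bar n\bar h^{7/2}\ge T^{1/6}/2$ for large $n$. Hence this grid satisfies {\bf[B2]}, and Theorem \ref{thm:wilks} applies to it.

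\begin{cor}\label{cor:sub}
Assume {\bf[A1]}--{\bf[A4]}. For every sequence with $h_n\to0$ and $nh_n\to\infty$, $\bar\Lambda_n\dto\chi_r^2$ under $H_0$ and $\bar\Lambda_n\pto\infty$ under $H_1$.
\end{cor}

By Proposition \ref{prop:info}(ii) and Remark \ref{rmk:regular}, the sparser grid keeps the information $TI_{b,c}$ of a regular model. It loses the rate $\sqrt n$ for the diffusion parameter. This rate can be recovered under the following assumption.
\begin{enumerate}
\item[{\bf[A6]}] $\nu$ is finite, $\theta=(\alpha,\beta)\in\Theta_\alpha\times\Theta_\beta$ and $a=a(x,\alpha)$. The equality $S(\cdot,\alpha)=S(\cdot,\alpha_0)$ holds $\pi$-a.e.\ only for $\alpha=\alpha_0$. The matrix $I_a$ with entries $\frac12\int\tr(S^{-1}\partial_{\alpha_i}S\,S^{-1}\partial_{\alpha_j}S)(x,\alpha_0)\pi(dx)$ is positive definite.
\end{enumerate}
We add to $\bar l_n$ the first-stage quasi-likelihood of \citet{NKU}:
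\begin{gather*}
\Phi(x,y,\alpha)=-\tfrac12\{y^\top S^{-1}(x,\alpha)y+\log\det S(x,\alpha)\},\\
l^{(1)}_n(\alpha)=\sum_{i=1}^n\Phi(X_{t_{i-1}},h^{-1/2}\Delta X_i,\alpha)1_{\{|\Delta X_i|\le h^\rho\}},\qquad
\check l_n(\theta)=l_n^{(1)}(\alpha)+\bar l_n(\theta).
\end{gather*}
Let $\check\theta_n$ maximize $\check l_n$. Put $\check\Lambda_n=2\{\sup_\Theta\check l_n-\sup_{\Theta_0}\check l_n\}$ and $\check J_n=\operatorname{diag}(nI_a,0)+\bar J_n$.

\begin{thm}\label{thm:two}
Assume {\bf[A1]}--{\bf[A4]}, {\bf[A6]} and {\bf[B3]}, and let $(1+\delta)/4\le\rho<1/2$. Then $\check J_n^{1/2}(\check\theta_n-\theta_0)\dto\mathcal N(0,\mathrm{Id})$, and for $u_n=(u_\alpha/\sqrt n,u_\beta/\sqrt T)$,
\begin{equation}\label{noloss}
\liminf u_n^\top\check J_nu_n\ge u_\alpha^\top I_au_\alpha+\mathcal I((0,u_\beta)).
\end{equation}
If $\Theta_0$ is the intersection of $\Theta$ with an affine subspace of codimension $r$, then $\check\Lambda_n\dto\chi^2_r$ under $H_0$ and $\check\Lambda_n\pto\infty$ under $H_1$.
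\end{thm}

In a regular model, \eqref{noloss} and Remark \ref{rmk:regular} show that $\check\theta_n$ is asymptotically at least as precise as the threshold estimators.

\section{Examples}\label{sec:ex}

\subsection{L\'evy--Ornstein--Uhlenbeck models}

Let $Z$ be a centered real L\'evy process without Gaussian part. Suppose that its L\'evy measure $\nu\ne0$ satisfies $\int|z|^q\nu(dz)<\infty$ for all $q\ge2$. Consider
\[
dX_t=-\beta X_tdt+\alpha\,dW_t+\gamma\,dZ_t,
\]
with $(\alpha,\beta,\gamma)$ in a compact box in $(0,\infty)^3$. Assumptions {\bf[A1]}, {\bf[A2]} and {\bf[A5]} hold with $\zeta=|z|$. The stationary law has all moments. A stationary Ornstein--Uhlenbeck process with a finite moment of positive order is exponentially $\beta$-mixing \citep{Masuda04}, so {\bf[A3]} holds. For $f(y)=(y-x)^j$ and $j=1,2,4$, the values of $\cL_\theta f(x)$ are
\[
-\beta x,\qquad\alpha^2+\gamma^2\int z^2\nu(dz),\qquad\gamma^4\int z^4\nu(dz).
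\]
This gives {\bf[A4]}. If $\nu$ is finite, an unknown intensity factor $\lambda$ can be added: take $\kappa=\log\lambda$ and $\zeta=1+|z|$, and use $j=6$ as well. The same verification applies to \eqref{ou}, where $b=-x+\theta\int z\,\nu(dz)$.

\subsection{Uniform jumps}

In \eqref{ou}, let $\nu$ be the uniform law on $(0,1)$. The jumps then form a classical non-regular model \citep[Chapter V]{IH}. Under {\bf[B1]}, Theorem \ref{thm:wilks} nevertheless gives $\Lambda_n\dto\chi_1^2$. Finer sampling destroys this limit.

\begin{prop}\label{prop:unif}
If $nh_n^{3/2}\to0$ in this model, then under $H_0$, $\liminf P(\Lambda_n>x)\ge e^{-x/2}$ for all $x>0$. In particular, the $\chi^2_1$ test of nominal level $0.05$ has asymptotic size at least $0.146$.
\end{prop}

\subsection{Jumps generated by one factor}

Let $d=2$, let $Z$ be as in the first example, and let
\[
dX_t=-X_tdt+dW_t+(1,\gamma)^\top dZ_t .
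\]
The jumps lie on a line of unknown slope $\gamma$. For $f(y)=(y_1-x_1)^3\{y_2-x_2-\gamma_0(y_1-x_1)\}$ we have $\cL_\gamma f(x)=(\gamma-\gamma_0)\int z^4\nu(dz)$ and $\Gamma_{\gamma_0}f(x)=0$. Thus {\bf[A1]}--{\bf[A5]} hold and Proposition \ref{prop:info}(iii) applies. Under {\bf[B1]}, the test of $\gamma=\gamma_0$ has a $\chi_1^2$ limit, and $\hat\gamma_n-\gamma_0=O_P(n^{-1/2})$. This is faster than the rate $T^{-1/2}$ of regular jump parameters.

\section{Proofs}\label{sec:proof}

We use three elementary inequalities. The first is Sobolev's inequality
\begin{equation}\label{sob}
\sup_\Theta|g|\le C\sum_{j\le m+1}\int_{\Theta'}|\partial_\theta^jg|\,d\theta ,
\end{equation}
which also holds with any compact subset of $\Theta'$ in place of $\Theta$. Second, if $\|F\|_q\le R$ for every $q$ and $\|G\|_4\le Rh^{-C}$, then
\begin{equation}\label{trunc}
\|FG\|_2\le h^{-\ep}\|G\|_2+Rh .
\end{equation}
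Indeed, the event $\{|F|>h^{-\ep}\}$ contributes at most $h^{q\ep}\||F|^{q+1}\|_4\|G\|_4$, and $q$ is arbitrary. Third, {\bf[A3]} and the covariance inequality for strong mixing \citep[Corollary A.2]{HH} give, for $q>2$,
\begin{equation}\label{mix}
\operatorname{Var}\sum_{i=1}^ng(X_{t_{i-1}})\le C\,nh^{-1}\|g\|^2_{L^q(\pi)} .
\end{equation}

\subsection{Proofs for Section \ref{sec:mle}}

\subsubsection{Preliminary results}

Up to and including Lemma \ref{lem:gen}, $X$ is the solution on $[0,h]$ started at $x$, and $u$ is a unit vector. We assume {\bf[A1]} and {\bf[A2]}. All bounds are uniform in $h\in(0,1]$, in $u$ and in $\theta\in\Theta'$.

We construct $X$ for all $\theta$ under the law $Q$ for which $N$ has intensity $\nu(dz)dt$. Put
\[
\log L_\theta=\int_0^h\!\!\int_E\kappa\,\{N(dt,dz)-\nu(dz)dt\}-h\int_E(e^\kappa-1-\kappa)d\nu .
\]
By Girsanov's theorem, under $L_\theta Q$ the measure $N$ has intensity $\nu_\theta(dz)dt$ and remains independent of $W$. We write $\E_\theta$ and $\|\cdot\|_q$ for expectations and norms under this law, and $\tilde N=N-\nu_\theta dt$. Rewriting \eqref{model} with $\tilde N$ adds $\int c(e^\kappa-1)d\nu$ to the drift, and this term satisfies the same bounds as $b$.

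Let $D$ be the Malliavin derivative with respect to $W$, with $N$ held fixed, and let $\|G\|_{l,q}=\sum_{j\le l}\|D^jG\|_q$. For $\sigma\ge0$, a family of random variables indexed by $(h,x,\theta,u)$ belongs to $\cG(\sigma)$ if
\[
\|G\|_{l,q}\le R\quad\text{and}\quad\|G\|_{l,2}\le Rh^{\sigma-\ep}\qquad\text{for all }l,\ q,\ \ep .
\]
By interpolation, for given $l$ and $\ep$ the second bound also holds with some exponent larger than $2$. H\"older's inequality then gives $\cG(\sigma)\cdot\cG(0)\subset\cG(\sigma)$.

\begin{lemma}\label{lem:mall}
Let $k\ge1$ and $q\ge2$, and let $F$ be $X_h-x$, $\partial_u^kX_h$ or $\partial_u^k\log L_\theta$.
\begin{enumerate}
\item[(i)] $\E_\theta|F|^q\le Rh$, and $\|D^j_{s_1,\dots,s_j}F\|_q\le R$ uniformly in $s_1,\dots,s_j\in[0,h]$. Hence $\|D^jF\|_q\le Rh^{j/2}$ and $F\in\cG(1/2)$.
\item[(ii)] If $G\in\cG(\sigma)$ is a tensor of order $j$, there is a scalar $G'\in\cG(\sigma)$ such that
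\[
\E_\theta[\nabla^jf(X_h)\cdot G]=h^{-j/2}\E_\theta[f(X_h)G'],\qquad f\in\cC .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard differentiability theory of jump equations \citep{BGJ,Kunita}. Under {\bf[A1]}, $X$ and $\log L_\theta$ have versions that are smooth in $(x,\theta)$. These versions and their derivatives are smooth in the Malliavin sense, and all derivatives solve the formally differentiated equations. Kunita's inequality \citep[Theorem 4.4.23]{App} implies that, for $t\le1$ and predictable $g$ with $|g_s(z)|\le\zeta(z)\bar g_s$,
\begin{equation}\label{kunita}
\E_\theta\Big|\int_0^t\!\!\int_Eg_s(z)\tilde N(ds,dz)\Big|^q\le C\int_0^t\E_\theta\bar g_s^{\,q}\,ds .
\end{equation}
The analogous bounds hold for $ds$ and $dW$ integrals.

(i) These bounds and Gronwall's lemma give $\E_\theta|X_t-x|^q\le Rt$. Each derivative of $X$ solves a linear equation with the bounded coefficients $\partial_xb$, $\partial_xa$ and $\partial_xc/\zeta$. Its initial value and source terms are bounded by polynomials in $|X|$ and in derivatives of lower order, multiplied by $\zeta$ in the jump integral. Induction and Gronwall's lemma bound all its moments by $R$. Since $\partial_u^kX_0=0$, a further use of \eqref{kunita} gives $\E_\theta|\partial_u^kX_t|^q\le Rt$. Finally, $\partial_u^k\log L_\theta=\int_0^h\int_E\partial_u^k\kappa\,d\tilde N+O(h)$, and this variable does not depend on $W$.

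(ii) Let $\mathcal J_t=\partial_xX_t$. Its inverse solves a linear equation whose jump coefficient is $-(\mathrm{Id}+\partial_xc)^{-1}\partial_xc$. By {\bf[A2]}, this coefficient is bounded by $C(\zeta+\zeta^2)$, which has the same integrability as $\zeta$. The other coefficients are bounded. Hence $\mathcal J_t$ and $\mathcal J_t^{-1}$ have bounded moments of all orders.

The Malliavin matrix of $X_h$ is $hM$, where
\[
M=h^{-1}\int_0^hM_s\,ds,\qquad M_s=\mathcal J_h\mathcal J_s^{-1}S(X_s,\theta)(\mathcal J_h\mathcal J_s^{-1})^\top .
\]
Convexity of the matrix inverse gives $M^{-1}\le h^{-1}\int_0^hM_s^{-1}ds$, so $\|M^{-1}\|_q\le R$. By (i), $h^{-1/2}DX_h$ and $M$ belong to $\cG(0)$, and therefore so does $M^{-1}$. Let $D^*$ be the Skorokhod integral. For scalar $G$, duality gives
\[
\E_\theta[\partial_if(X_h)G]=h^{-1/2}\E_\theta\Big[f(X_h)\,D^*\Big(G\sum_l(M^{-1})_{il}\,h^{-1/2}DX_h^l\Big)\Big].
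\]
Meyer's inequality $\|D^*w\|_{l,q}\le C\|w\|_{l+1,q}$ \citep[Proposition 1.5.7]{Nualart}, applied conditionally on $N$, shows that this Skorokhod integral lies in $\cG(\sigma)$. Iterating $j$ times proves (ii).
\end{proof}

Let $f\in\cC$ and $U=\partial_uX_h$. By Lemma \ref{lem:mall}(i) and \eqref{sob}, all $\theta$-derivatives of $L_\theta f(X_h)$ have $Q$-integrable local suprema. We may therefore differentiate under the expectation. For $k\ge1$ this gives
\begin{equation}\label{diff}
\partial_u^kP_h^\theta f(x)=\E_\theta\Big[\nabla^kf(X_h)\cdot U^{\otimes k}+\sum_{j=0}^{k-1}\nabla^jf(X_h)\cdot G_{k,j}\Big],\qquad G_{k,j}\in\cG(1/2).
\end{equation}
Indeed, $G_{k,j}$ is a polynomial without constant term in $\partial_u^iX_h$ and $\partial_u^i\log L_\theta$, $i\ge1$. In particular, $G_{1,0}=\partial_u\log L_\theta$.

We write $p=p_\theta(x,\cdot)$. For a function $g(y)$ that vanishes a.e.\ on $\{p=0\}$, put
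\[
[g]_q=\Big(\int_{\{p>0\}}|g/p|^q\,p\,dy\Big)^{1/q}.
\]
Suppose that $\int fg\,dy=\E_\theta[f(X_h)G]$ for all $f\in C_c^\infty$. Then $g(y)=p(y)\E_\theta[G\mid X_h=y]$ a.e. Hence $g$ vanishes a.e.\ on $\{p=0\}$, and
\begin{equation}\label{contract}
[g]_q\le\|G\|_q .
\end{equation}

\begin{lemma}\label{lem:dens}
The density $p_\theta(x,y)$ exists and is smooth in $(\theta,y)$. All its derivatives in $(\theta,y)$ decrease rapidly in $y$ and vanish a.e.\ on $\{p=0\}$. Moreover,
\begin{equation}\label{crude}
[\nabla^j\partial_u^kp]_q\le Rh^{-(j+k)/2}\quad(j,k\ge0),\qquad[\partial_u^kp]_2\le Rh^{(1-k)/2-\ep}\quad(k\ge1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{diff} and Lemma \ref{lem:mall}(ii), every derivative in $(\theta,\xi)$ of $\E_\theta e^{i\xi\cdot X_h}$ decreases faster than any power of $|\xi|$, uniformly in $\theta$. Fourier inversion gives existence, smoothness and rapid decrease. For the remaining assertions, apply \eqref{diff} to the derivatives of order $j$ of $f$, and then use Lemma \ref{lem:mall}(ii) and \eqref{contract}.
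\end{proof}

By polarization, \eqref{crude} also holds for mixed derivatives in $\theta$. Together with \eqref{sob}, this gives
\begin{equation}\label{supder}
\int\sup_{\theta\in\Theta}|\partial_\theta^kp_\theta(x,y)|\,dy\le Rh^{-(k+m+1)/2}.
\end{equation}

The next lemma is an inequality of Bernstein type. It says that a spatial derivative of $\partial_up$ costs essentially a factor $h^{-1/2}$, relative to the actual size of $\partial_up$. The proof is a weighted version of Landau--Kolmogorov interpolation.

\begin{lemma}\label{lem:bern}
For all $j,l\ge0$,
\[
\big[(1+|y-x|)^l\,\nabla^j\partial_up\big]_2\le Rh^{-j/2-\ep}\big([\partial_up]_2+\sqrt h\big).
\]
\end{lemma}

\begin{proof}
By \eqref{trunc} it suffices to treat $l=0$. Put $g=\partial_up$ and $b_j=h^{j/2}[\nabla^jg]_2+\sqrt h$. By \eqref{crude},
\begin{equation}\label{bj}
\sqrt h\le b_j\le Rh^{-1/2}.
\end{equation}
For $j\ge1$ and $t>0$, integration by parts gives
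\[
\int\frac{|\nabla^jg|^2}{p+t}dy\le C\int\frac{|\nabla^{j-1}g||\nabla^{j+1}g|}{p+t}dy+\int\frac{|\nabla^{j-1}g||\nabla^jg||\nabla p|}{(p+t)^2}dy .
\]
Let $t\downarrow0$ and apply the Cauchy--Schwarz inequality. In the last term use \eqref{trunc} with $F=\sqrt h|\nabla p|/p$ and $G=h^{j/2}|\nabla^jg|/p$. With \eqref{bj}, we obtain
\[
b_j^2\le R\,b_{j-1}(b_{j+1}+h^{-\ep}b_j).
\]
Thus the ratios $r_j=b_j/b_{j-1}$ satisfy $r_j\le R(r_{j+1}+h^{-\ep})$.

Fix $j\ge1$ and an integer $L\ge1/\ep$. By \eqref{bj}, $r_j\cdots r_{j+L-1}\le R/h$, so one of these $L$ ratios is at most $Rh^{-\ep}$. Applying the recursion at most $L$ times gives $r_j\le Rh^{-\ep}$. Hence $b_j\le Rh^{-j\ep}b_0$. Since $\ep$ is arbitrary, the lemma follows.
\end{proof}

We next show that the velocity $U$ is nearly a function of the position $X_h$. This is the only place where {\bf[A5]} is used.

\begin{lemma}\label{lem:trans}
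Assume {\bf[A5]} and let $\theta=\theta_0$. There is a smooth map $v:\R^d\to\R^d$, depending on $(h,x,u)$, such that
\begin{equation}\label{vbounds}
|v(y)|\le R(|y-x|+\sqrt h),\qquad|\nabla^jv(y)|\le Rh^{(1-j)/2}\quad(j\ge1),
\end{equation}
and such that $V=v(X_h)$ satisfies
\[
V\in\cG(1/2),\qquad\nabla v(X_h)\in\cG(0),\qquad(U-V)\otimes U\in\cG(1).
\]
\end{lemma}

\begin{proof}
Write $c(z)=c(x,z,\theta_0)$. By {\bf[A5]}, the rules $v_0(x)=0$ and $v_0(x+c(z))=\partial_uc(z)$ define an $R$-Lipschitz map on a subset of $\R^d$. Extend it to an $R$-Lipschitz map on $\R^d$, and let $v$ be its mollification at scale $\sqrt h$. Then $|v-v_0|\le R\sqrt h$, and \eqref{vbounds} holds.

By the chain rule, \eqref{vbounds} and Lemma \ref{lem:mall}(i), we have $\|D^jV\|_q\le R\sqrt h$ for $j\ge1$, and $\|D^j\nabla v(X_h)\|_q\le R$ for $j\ge0$. This proves the first two inclusions.

Consider a Malliavin derivative of positive order of $(U-V)\otimes U$. In each term of Leibniz's formula, one factor is at most $R\sqrt h$ in every $L^q$, and the other is at most $Rh^{1/q}$ in $L^q$ for every $q\ge2$. Such a term has $L^2$ norm at most $Rh^{1-\ep}$. It remains to prove
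\begin{equation}\label{zero}
\big\||U-V|\,|U|\big\|_2\le Rh^{1-\ep}.
\end{equation}

Let $\Xi_t=(X_t-x,\partial_uX_t)$ and $\xi(z)=(c(z),\partial_uc(z))$. In the equation for $\Xi$, the integrand of $\tilde N$ differs from $\xi(z)$ by at most $R\zeta(z)(|\Xi_{s-}|+|\Xi_{s-}|^C)$, with $C\ge1$. Let $B$ be the integral of this difference over $[0,h]$. Since $\E_\theta|\Xi_s|^q\le Rs$ for all $q\ge2$, \eqref{kunita} gives $\|B\|_q\le Rh^{2/q}$.

Let $z_1,\dots,z_{N'}$ be the marks of the points of $N$ in $[0,h]\times\{\zeta>\sqrt h\}$, labelled so that $z_1$ has the largest value of $\zeta$. The number $N'$ is Poisson with mean at most $\int\zeta^2d\nu_\theta$. We can write
\[
\Xi_h=A+B+\sum_{j\le N'}\xi(z_j),\qquad\|A\|_q\le R\sqrt h .
\]
Here $A$ collects three contributions. The $dt$ and $dW$ integrals clearly satisfy the stated bound. The compensator of the displayed sum is at most $Rh\int_{\zeta>\sqrt h}\zeta\,d\nu_\theta\le R\sqrt h$. By Kunita's inequality, the integral of $\xi1_{\{\zeta\le\sqrt h\}}$ against $\tilde N$ has $q$-th moment at most
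\[
R\Big(h^{q/2}+h\int_{\zeta\le\sqrt h}\zeta^q\,d\nu_\theta\Big)\le Rh^{q/2}.
\]

Put $\Sigma=\sum_{j\ge1}\zeta(z_j)$ and $\Sigma'=\sum_{j\ge2}\zeta(z_j)$. Compare both $U$ and $V$ with $\partial_uc(z_1)=v_0(x+c(z_1))$, or with $0=v_0(x)$ when $N'=0$. This gives
\[
|U-V|\le R(\sqrt h+|A|+|B|+\Sigma'),\qquad|U|\le R(|A|+|B|+\Sigma).
\]
The cumulants of $\Sigma$ are $h\int_{\zeta>\sqrt h}\zeta^jd\nu_\theta$, so $\|\Sigma\|_2\le C\sqrt h$ and $\|\Sigma\|_q\le C$. Multiply the two displayed bounds. By H\"older's inequality, every resulting product other than $\Sigma'\Sigma$ has $L^2$ norm at most $Rh^{1-\ep}$. For the last product, $\Sigma'\Sigma\le\sum_{i\ne j}\zeta(z_i)\zeta(z_j)$. The Cauchy--Schwarz inequality and Mecke's formula give
\[
\E_\theta(\Sigma'\Sigma)^2\le\E_\theta\Big[N'^{\,2}\sum_{i\ne j}\zeta(z_i)^2\zeta(z_j)^2\Big]\le\E_\theta\big[(N'+2)^2\big]\Big(h\int\zeta^2d\nu_\theta\Big)^2\le Ch^2 .
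\]
This proves \eqref{zero}.
\end{proof}

\begin{prop}\label{prop:key}
Assume {\bf[A1]}, {\bf[A2]} and {\bf[A5]}. At $\theta=\theta_0$, for every $k\ge2$,
\[
[\partial_u^kp]_2\le Rh^{-(k-1)/2-\ep}\big([\partial_up]_2+\sqrt h\big).
\]
\end{prop}

\begin{proof}
Let $f\in C_c^\infty$ and keep $v$ fixed as $\theta$ varies. Apply the first-order case of \eqref{diff} to the function $\nabla^{k-1}f\cdot v^{\otimes(k-1)}$. This gives
\[
\int\big(\nabla^{k-1}f\cdot v^{\otimes(k-1)}\big)\partial_up\,dy
=\E_\theta\big[\nabla^kf(X_h)\cdot(V^{\otimes(k-1)}\otimes U)+\nabla^{k-1}f(X_h)\cdot G\big],
\]
where $G=(U\cdot\nabla)v^{\otimes(k-1)}(X_h)+V^{\otimes(k-1)}\partial_u\log L_\theta\in\cG(1/2)$. The left side equals $\int fg_k\,dy$, with
\[
g_k=(-1)^{k-1}\operatorname{div}^{k-1}\big(v^{\otimes(k-1)}\partial_up\big).
\]
Subtracting this identity from \eqref{diff}, we find $G_j\in\cG(1/2)$ such that
\[
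\int f(\partial_u^kp-g_k)dy=\E_\theta\Big[\nabla^kf(X_h)\cdot\big\{(U^{\otimes(k-1)}-V^{\otimes(k-1)})\otimes U\big\}+\sum_{j=0}^{k-1}\nabla^jf(X_h)\cdot G_j\Big].
\]
By telescoping and Lemma \ref{lem:trans}, the tensor in braces belongs to $\cG(1)$. Lemma \ref{lem:mall}(ii) and \eqref{contract} give
\[
[\partial_u^kp-g_k]_2\le Rh^{1-k/2-\ep}=Rh^{-(k-1)/2-\ep}\sqrt h .
\]
On the other hand, Leibniz's formula and \eqref{vbounds} give
\[
|g_k|\le R(1+|y-x|)^k\sum_{j=0}^{k-1}h^{-(k-1-j)/2}|\nabla^j\partial_up| .
\]
Lemma \ref{lem:bern} now gives the required bound for $[g_k]_2$.
\end{proof}

We turn to identifiability. Let $H^2(x,\theta)=\int(\sqrt{p_\theta}-\sqrt{p_{\theta_0}})^2(x,y)\,dy$.

\begin{lemma}\label{lem:gen}
For each $f\in\cC$,
\begin{equation}\label{dynkin}
|\partial_\theta P_h^\theta f(x)-h\partial_\theta\cL_\theta f(x)|\le Rh^{3/2},\qquad
\big|\,\|f(X_h)-f(x)\|_2^2-h\Gamma_\theta f(x)\big|\le Rh^2 .
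\end{equation}
Under {\bf[A4]}, there are finitely many balls $B_j$ with $\pi(B_j)>0$ that have the following properties for small $h$. For each $\theta\in\Theta$, the inequality $H^2(x,\theta)\ge h|\theta-\theta_0|^2/C$ holds on some $B_j$. For each unit vector $u$, the inequality $[\partial_up_{\theta_0}]_2^2\ge h/C$ holds on some $B_j$.
\end{lemma}

\begin{proof}
The function $\cL_\theta f(x)$ is smooth in $(x,\theta)$, with all derivatives bounded by $R$. Differentiate the identity $P^\theta_hf=f+\int_0^hP_s^\theta\cL_\theta f\,ds$ in $\theta$. By \eqref{diff} and Lemma \ref{lem:mall}(i), the derivative of the integrand is $\partial_\theta\cL_\theta f(x)+O(R\sqrt s)$. This proves the first bound. The second follows by applying Dynkin's formula twice to $(f-f(x))^2$.

By {\bf[A4]}, there are finitely many pairs $(f_j,x_j)\in\cC\times\operatorname{supp}\pi$ for which the vectors $\partial_\theta\cL_{\theta_0}f_j(x_j)$ span $\R^m$. By compactness we can add finitely many more pairs so that, for some $c_0>0$,
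\[
\max_j|\cL_\theta f_j(x_j)-\cL_{\theta_0}f_j(x_j)|\ge2c_0|\theta-\theta_0|\qquad(\theta\in\Theta).
\]
By \eqref{dynkin} and continuity, there are balls $B_j$ centered at $x_j$ such that, for small $h$,
\[
|h^{-1}\partial_\theta P_h^\theta f_j(x)-\partial_\theta\cL_\theta f_j(x_j)|\le c_0\quad\text{on }B_j\times\Theta .
\]
Hence for each $\theta$ there is $j$ with $|P_h^\theta f_j-P_h^{\theta_0}f_j|\ge c_0h|\theta-\theta_0|$ on $B_j$. Likewise, for each $u$ there is $j$ with $|\partial_uP_h^{\theta_0}f_j|\ge c_0h$ on $B_j$. The Cauchy--Schwarz inequality gives
\begin{gather}
|P_h^\theta f(x)-P_h^{\theta_0}f(x)|^2\le2H^2(x,\theta)\int\{f(y)-f(x)\}^2(p_\theta+p_{\theta_0})(x,y)\,dy,\notag\\
|\partial_uP_h^\theta f(x)|\le[\partial_up]_2\,\|f(X_h)-f(x)\|_2 .\label{CR}
\end{gather}
Together with \eqref{dynkin}, these inequalities complete the proof.
\end{proof}

From now on $X$ is again the observed process, and $p=p_{\theta_0}$. The next proof is a simple form of the Hellinger bracketing argument; compare \citet{WS}.

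\begin{prop}\label{prop:global}
Assume {\bf[A1]}--{\bf[A4]}. With probability tending to one,
\[
l_n(\theta)-l_n(\theta_0)\le-T|\theta-\theta_0|^2/C+C\log n\qquad\text{for all }\theta\in\Theta .
\]
\end{prop}

\begin{proof}
Let $L=m+5$, and take an $n^{-L}$-net of $\Theta$ with at most $Cn^{mL}$ points. For a point $\vartheta$ of the net put $p^+_\vartheta=p_\vartheta+n^{-L}\sup_\Theta|\partial_\theta p_\theta|$. Then $p_\theta\le p^+_\vartheta$ whenever $|\theta-\vartheta|\le n^{-L}$. Since $h\ge1/n$ for large $n$, \eqref{supder} gives
\[
\int\sqrt{p_\vartheta^+p}\;dy\le1-\tfrac12H^2(x,\vartheta)+R(x)n^{-2}.
\]
By successive conditioning, the product
\[
\prod_{i=1}^n\sqrt{\frac{p_\vartheta^+}{p}(X_{t_{i-1}},X_{t_i})}\;\exp\Big\{\tfrac12H^2(X_{t_{i-1}},\vartheta)-R(X_{t_{i-1}})n^{-2}\Big\}
\]
has expectation at most one. With probability tending to one, it is therefore at most $n^{mL+1}$ at all points of the net, and $\sum_iR(X_{t_{i-1}})\le n^2$. On this event, for $|\theta-\vartheta|\le n^{-L}$,
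\[
l_n(\theta)-l_n(\theta_0)\le-\sum_iH^2(X_{t_{i-1}},\vartheta)+C\log n .
\]
By \eqref{mix}, with probability tending to one each ball $B_j$ contains at least $n\pi(B_j)/2$ of the points $X_{t_{i-1}}$. Lemma \ref{lem:gen} then bounds the last sum below by $T|\vartheta-\theta_0|^2/C$, and the assertion follows.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:info}}

For $k\ge1$ we have $\int\partial_\theta^kp\,dy=0$, and $\partial_\theta^kp=0$ a.e.\ on $\{p=0\}$. Hence the variables $(\partial_\theta^kp/p)(X_{t_{i-1}},X_{t_i})$ are martingale differences. In particular,
\[
u^\top J_nu=n\int[\partial_up]_2^2\,\pi(dx).
\]
Part (i) follows from Lemma \ref{lem:gen} and \eqref{crude}.

In the rest of this proof, $X$ starts at $x$. By \eqref{CR},
\[
[\partial_{u_n}p]_2^2\ge2\partial_{u_n}P_h^{\theta_0}f(x)-\|f(X_h)-f(x)\|_2^2 .
\]
Divide by $h$, let $n\to\infty$ using \eqref{dynkin}, and take the supremum over $f$. Fatou's lemma gives (ii).

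For (iii), by Fatou's lemma it suffices to show that $\liminf[\partial_up]_2>0$ at each $x$ of the given set. If $\Gamma_{\theta_0}f(x)=0\ne\partial_u\cL_{\theta_0}f(x)$, this follows from \eqref{CR} and \eqref{dynkin}. Suppose instead that $e^\top\partial_uS(x,\theta_0)e\ne0$ for some $e\in\R^d$. Take $f(y)=\cos(e\cdot(y-x)/\sqrt h)$.

The pair $h^{-1/2}(X_h-x,U)$ is bounded in $L^2$ and converges in law to $(aW_1,\partial_ua\,W_1)$, with coefficients evaluated at $(x,\theta_0)$. To see that the jumps are negligible, fix $t>0$. The marks with $\zeta\le t$ contribute a variance of at most $R\int_{\zeta\le t}\zeta^2d\nu_{\theta_0}$, which tends to zero with $t$. The other marks occur with probability $O(h)$, and their compensator is $O(h)$. It now follows from \eqref{diff} that
\[
\partial_uP_h^{\theta_0}f(x)\to\partial_u\exp\{-\tfrac12e^\top S(x,\theta_0)e\}\ne0 .
\]
Since $|f|\le1$, \eqref{CR} gives the claim. \qed

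\subsubsection{Proof of Theorem \ref{thm:lan}}

Put $\tau=\sqrt h$ in the first case of {\bf[C]}, and $\tau=h$ in the second. There is $\eta>0$ such that, for large $n$,
\[
Th\ge T\tau^2\ge n^{4\eta}.
\]
In particular, $h\ge n^{-1/2}$. Set $\delta_n=\tau n^{-\eta}$, so that $T\delta_n^2\ge n^{2\eta}$. For a function $g(x,y)$ we write $g_i=g(X_{t_{i-1}},X_{t_i})$ and $\|g\|=(\E|g_1|^2)^{1/2}$.

\medskip\noindent{\bf Step 1. The score.}
Let $s=J_n^{-1/2}\partial_\theta p/p$, so that $\Delta_n=\sum_is_i$ and $\E|s_i|^2=m/n$. By \eqref{crude} and Proposition \ref{prop:info}(i), every $L^q$ norm of $s_i$ is at most $C(Th)^{-1/2}$. Interpolation between $L^2$ and $L^q$, with $q$ large, gives
\begin{equation}\label{lyap}
\sum_i\E|s_i|^4\le Cn^\ep/(Th)\to0 .
\end{equation}
Let $g(x)=\E[s_1s_1^\top\mid X_0=x]$. Then $\int g\,d\pi=\mathrm{Id}/n$ and $\|g\|_{L^1(\pi)}\le m/n$. The second bound in \eqref{crude} gives $\|g\|_{L^q(\pi)}\le Cn^\ep/T$ for every $q$. By interpolation, for each $\ep$ there is $q>2$ with $\|g\|_{L^q(\pi)}^2\le Cn^\ep/(nT)$. By \eqref{mix}, each entry of $\sum_ig(X_{t_{i-1}})$ has variance at most $Cn^\ep/(Th)$. Together with \eqref{lyap}, this yields
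\begin{equation}\label{lln}
\sum_i\E[s_is_i^\top\mid\cF_{t_{i-1}}]\pto\mathrm{Id},\qquad\sum_is_is_i^\top\pto\mathrm{Id}.
\end{equation}
The martingale central limit theorem \citep[Corollary 3.1]{HH} gives $\Delta_n\dto\mathcal N(0,\mathrm{Id})$.

\medskip\noindent{\bf Step 2. Higher derivatives.}
We claim that for every $k\ge2$ and all $u\in\R^m$,
\begin{equation}\label{rel}
\|\partial_u^kp/p\|\le Cn^\ep(|u|/\tau)^{k-1}\|\partial_up/p\| .
\end{equation}
By homogeneity we may take $|u|=1$. Then $\|\partial_up/p\|\ge\sqrt h/C$ by Proposition \ref{prop:info}(i). In the first case of {\bf[C]}, take $L^2(\pi)$ norms in Proposition \ref{prop:key} and remove the factor $R$ by \eqref{trunc}. In the second case, \eqref{crude} gives $\|\partial_u^kp/p\|\le Ch^{-k/2-\ep}\|\partial_up/p\|$, and $k/2\le k-1$. This proves \eqref{rel}.

\medskip\noindent{\bf Step 3. Uniform expansion.}
In this step all stochastic orders are uniform in $|u|\le\delta_n$, and $w=J_n^{1/2}u$. Fix an integer $M\geq3$ with $M\eta>m+2$. Taylor's formula gives
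\[
\frac{p_{\theta_0+u}}{p}=1+\psi^u+e^u,\qquad\psi^u=w^\top s+g^u,\qquad g^u=\sum_{k=2}^{M-1}\frac{\partial_u^kp}{k!\,p}.
\]
Since $\delta_n\le\sqrt h\,n^{-\eta}$, \eqref{supder} shows that
\[
\E\sum_i\sup_u|e_i^u|\le Cn\,\delta_n^Mh^{-(M+m+1)/2}\to0 .
\]
By \eqref{crude}, all moments of $h^{k/2}(\partial_\theta^kp/p)_i$ are bounded. The maximum of these variables over $i\le n$ is therefore $O_P(n^{\eta/2})$, and $\max_i|\psi^u_i|=o_P(1)$. Expanding the logarithm, we obtain
\begin{equation}\label{logexp}
l_n(\theta_0+u)-l_n(\theta_0)=\sum_i\psi_i^u-\tfrac12\{1+o_P(1)\}\sum_i(\psi_i^u)^2+o_P(1).
\end{equation}

Since $\|\partial_up/p\|=|w|/\sqrt n$, \eqref{rel} gives $\sqrt n\|g^u\|\le Cn^{-\eta/2}|w|$. All the functions $g^u$ lie in the span of the entries of $\partial_\theta^kp/p$, $2\le k<M$. The dimension of this space is bounded in $n$. Let $(\phi^l)$ be an orthonormal basis of it for $\|\cdot\|$. Each sequence $(\phi^l_i)_i$ consists of martingale differences with variance one. By the Cauchy--Schwarz inequality,
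\begin{align*}
\Big|\sum_ig_i^u\Big|&\le\|g^u\|\Big\{\sum_l\Big(\sum_i\phi_i^l\Big)^2\Big\}^{1/2}=\|g^u\|\,O_P(\sqrt n)=o_P(1)|w|,\\
\sum_i(g_i^u)^2&\le\|g^u\|^2\sum_l\sum_i(\phi_i^l)^2=\|g^u\|^2\,O_P(n)=o_P(1)|w|^2 .
\end{align*}
Substituting these bounds and \eqref{lln} into \eqref{logexp} gives
\begin{equation}\label{quad}
l_n(\theta_0+u)-l_n(\theta_0)=\tfrac12|\Delta_n|^2-\tfrac12|w-\Delta_n|^2+o_P(1)(1+|w|^2).
\end{equation}

\medskip\noindent{\bf Step 4. Conclusion.}
If $|w|\le C$, then $|u|\le CT^{-1/2}=o(\delta_n)$. Hence \eqref{quad} contains the LAN expansion. Since $T\delta_n^2\ge n^{2\eta}$, Proposition \ref{prop:global} shows that the set $\{l_n\ge l_n(\theta_0)\}$ lies in $\{|\theta-\theta_0|\le\delta_n\}$ with probability tending to one. Then \eqref{quad} gives
\begin{equation}\label{level}
\sup\{|J_n^{1/2}(\theta-\theta_0)|:\ \theta\in\Theta,\ l_n(\theta)\ge l_n(\theta_0)\}=O_P(1).
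\end{equation}
Comparing $l_n(\hat\theta_n)$ with $l_n(\theta_0+J_n^{-1/2}\Delta_n)$ in \eqref{quad}, we obtain $J_n^{1/2}(\hat\theta_n-\theta_0)-\Delta_n\pto0$. \qed

\subsection{Proofs for Sections \ref{sec:test} and \ref{sec:ex}}

\subsubsection{Proof of Theorem \ref{thm:wilks}}

Let $\theta_0\in\Theta_0$. Each small $u\in\Theta_0-\theta_0$ is within $C|u|^2$ of $\mathcal T$, and each small $u\in\mathcal T$ is within $C|u|^2$ of $\Theta_0-\theta_0$. If $|J_n^{1/2}u|\le C$, then $|u|^2\le C/T$. By Proposition \ref{prop:info}(i), after multiplication by $J_n^{1/2}$ these distances are at most
\[
Cn^{1/2+\ep}/T=Cn^\ep(Th)^{-1/2}\to0 .
\]
Thus $J_n^{1/2}(\Theta_0-\theta_0)$ and $J_n^{1/2}\mathcal T$ approximate each other uniformly on bounded sets. The maximizers of $l_n$ on $\Theta$ and on $\Theta_0$ both lie in the set appearing in \eqref{level}. Therefore \eqref{quad} gives
\[
\Lambda_n=\inf_{w\in J_n^{1/2}\mathcal T}|w-\Delta_n|^2+o_P(1)=|\Pi_n\Delta_n|^2+o_P(1).
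\]
The projections $\Pi_n$ are deterministic and have rank $r$. Passing to subsequences along which they converge proves (i).

The local alternatives are contiguous, so the same approximation holds under them. By Le Cam's third lemma, $\Delta_n\dto\mathcal N(w,\mathrm{Id})$ under $\theta_0+J_n^{-1/2}w$. This proves (ii).

Under $H_1$, Proposition \ref{prop:global} gives $\Lambda_n\ge T\operatorname{dist}(\theta_0,\Theta_0)^2/C-C\log n$ with probability tending to one. Since $T\ge n^{4\eta}$, (iii) follows. \qed

\subsubsection{Proof of Theorem \ref{thm:nec}}

The construction uses a narrow spike of the jump density that is too rare to be observed, but which the likelihood can move onto an observed jump. \citet[Section 1.1]{GLPV} describe this effect for i.i.d.\ location samples.

In the model \eqref{ou}, the innovations
\begin{equation}\label{innov}
Y_i=X_{t_i}-e^{-h}X_{t_{i-1}}=W_i'+\theta\sum_{t_{i-1}<t\le t_i}e^{-(t_i-t)}(Z_t-Z_{t-})
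\end{equation}
are i.i.d. Here $W_i'$ has law $\mathcal N(0,(1-e^{-2h})/2)$ and is independent of $Z$. If $q_\theta$ is the density of $Y_i$, then $l_n(\theta)=\sum_i\log q_\theta(Y_i)$.

\medskip\noindent{\bf Step 1. Construction of $\nu$.}
For each $k\ge2$ there are infinitely many $n$ with $Th\le T^{1/k}$. Otherwise $Th^{k/(k-1)}>1$ for all large $n$, and {\bf[B1]} would hold with any $\delta<1/(k-1)$.

Start from $\nu^{(3)}=\mathcal N(0,1)$ and $T_3=1$. Let $k\ge4$, and suppose that $\nu^{(k-1)}$ is a finite positive combination of normal laws. Below, $C_k$ denotes constants that depend only on $\nu^{(k-1)}$, and $C$ denotes absolute constants. Choose $n=n_k$ with $Th\le T^{1/k}$, write $T_k=T$, and put
\begin{gather*}
z=T^{1/k},\qquad s=e^{k^2}\sqrt h,\\
\nu'=\nu^{(k-1)}+\frac kT\mathcal N(z,s^2),\qquad\nu^{(k)}=\nu'+\frac1{kT}\mathcal N(z,h).
\end{gather*}
Since $h\le T^{1/k-1}$, we can take $n_k$ so large that
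\begin{equation}\label{choice}
T_k\ge8^kT_{k-1},\quad z\ge3k,\quad s\le1,\quad hz^2\le1,\quad C_kTs^2\le z^2,\quad C_ke^{-z/2}\le1/T .
\end{equation}

Let $\nu$ be the increasing limit of $\nu^{(k)}$. It has all moments, because $\sum_kkT_k^{q/k-1}<\infty$ for every $q$. Its density is positive and smooth, because the weights are summable, the centers tend to infinity, and the variances are at most one.

We now fix $k$ and take $n=n_k$. By \eqref{choice}, the mass of $\nu-\nu'$ is at most $2/(kT)$. Let $q'_\theta$ be the density of $Y_i$ when $\nu$ is replaced by $\nu'$, and let $P'$ be the corresponding law for $\theta=1$. Then
\begin{equation}\label{dom}
q_\theta\ge e^{-2/(kn)}q'_\theta .
\end{equation}
Also, the laws of $(Y_i)_{i\le n}$ under $P$ and $P'$ are within $2/k$ in total variation. It therefore suffices to work under $P'$.

\medskip\noindent{\bf Step 2. The gain from the spike.}
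Let $\theta\in\Theta$. With probability at least $h/(CkT)$, an interval contains exactly one jump, and this jump comes from $\mathcal N(z,h)$. Given its time, $Y_i$ is normal with variance of order $h$ and with mean within $2hz\le2\sqrt h$ of $\theta z$. Hence $q_\theta(\theta z)\ge\sqrt h/(CkT)$.

We next bound $q'_\theta(y)$ for $y\ge z/2$. Intervals that contain a jump from $\mathcal N(z,s^2)$ contribute at most $Ckh/(Ts)$. Intervals without jumps contribute at most $Che^{-y}$. In the remaining case, condition on the number $j\ge1$ of jumps, their times, and the normal components from which they come. Then $Y_i$ is normal with mean at most $C_kj$ and variance between $1/C_k$ and $C_kj$. Its density at $y$ is at most $C_ke^{C_kj-y}$. Averaging over $j\ge1$ gives a contribution of at most $C_khe^{-y}$. By \eqref{choice}, $q'_\theta(y)\le Ckh/(Ts)$. Therefore
\begin{equation}\label{gain}
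\frac{q_\theta(\theta z)}{q_\theta'(\theta z)}\ge\frac{s}{Ck^2\sqrt h}=\frac{e^{k^2}}{Ck^2}.
\end{equation}

\medskip\noindent{\bf Step 3. The cost of moving $\theta$.}
Write $\nu'=\sum_jw_j\mathcal N(m_j,s_j^2)$. By \eqref{choice},
\[
\mathcal K:=T\sum_jw_j(2+m_j^2/s_j^2)\le4kz^2/s^2 .
\]
Suppose that we observed $W$ together with the time, size and component of every jump. Let $t=1/\theta-1$, with $|t|\le1/2$. Consider a jump of size $m_j+s_j\xi$ from component $j$, and put $\omega=\xi+m_j/s_j$. Its contribution to the log-likelihood ratio of $\theta$ against $1$ is
\[
\log(1+t)-t\xi\omega-\tfrac12t^2\omega^2\ \ge\ t(1-\xi\omega)-t^2(1+\tfrac12\omega^2).
\]
Under $P'$, $\xi$ is standard normal. So $1-\xi\omega$ has mean zero and variance $2+m_j^2/s_j^2$, and $1+\omega^2/2$ has mean at most $2+m_j^2/s_j^2$.

Sum these two variables over all jumps in $[0,T]$, and let $A$ and $B$ be the conditional expectations of the sums given $(Y_i)$. Then $\E'A^2\le\mathcal K$, $B\ge0$ and $\E'B\le\mathcal K$. The likelihood ratio of $(Y_i)$ is the conditional expectation of the complete likelihood ratio. Jensen's inequality therefore gives
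\[
\sum_i\log(q'_\theta/q'_1)(Y_i)\ge tA-t^2B .
\]
By continuity, this holds almost surely for all such $\theta$ simultaneously. If $|\theta-1|\le3s/z$, then $|t|\le4s/z\le1/2$. Consequently,
\begin{equation}\label{cost}
\inf_{|\theta-1|\le3s/z}\sum_i\log(q'_\theta/q_1')(Y_i)\ge-O_{P'}(k).
\end{equation}

\medskip\noindent{\bf Step 4. Conclusion.}
Intervals whose only jump comes from $\mathcal N(z,s^2)$ show that $P'(|Y_i-z|\le3s)\ge k/(Cn)$. Thus, with probability at least $1-e^{-k/C}$, some index $i_*$ satisfies $|Y_{i_*}-z|\le3s$. Put $\theta_*=Y_{i_*}/z$. By Markov's inequality, $\prod_i(q_1/q'_1)(Y_i)\le k$ with $P'$-probability at least $1-1/k$.

Apply \eqref{gain} to the term $i_*$, apply \eqref{dom} to the other terms, and then use \eqref{cost}. With probability tending to one,
\[
\tfrac12\Lambda_{n_k}\ge l_n(\theta_*)-l_n(1)\ge k^2-\log(Ck^3)-O_{P'}(k).
\]
The right side tends to infinity in probability. \qed

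\subsubsection{Proof of Theorem \ref{thm:two}}

By {\bf[B3]}, $Th\to0$. Hence $K\ge T^{2/3}/(Th)\to\infty$.

\medskip\noindent{\bf Step 1. Expansion of $l_n^{(1)}$.}
On $[t_{i-1},t_i]$, solve \eqref{model} from $X_{t_{i-1}}$ with the same $W$ and with $N$ removed. Let $\sqrt h\,y_i$ be the increment of this diffusion, and put $y_i^0=h^{-1/2}a(X_{t_{i-1}},\alpha_0)\Delta W_i$. The usual moment estimates and Dynkin's formula give
\[
\|y_i-y_i^0\|_q\le C\sqrt h,\qquad\big|\E[y_iy_i^\top\mid\cF_{t_{i-1}}]-S(X_{t_{i-1}},\alpha_0)\big|\le R(X_{t_{i-1}})h .
\]
The event that $N$ has a point in this interval has probability at most $Ch$ and is independent of $(X_{t_{i-1}},y_i)$. Outside it, $\Delta X_i=\sqrt h\,y_i$. Moreover, $P(|y_i|>h^{\rho-1/2})$ is smaller than any power of $h$.

Replace the $i$-th term of $\partial_\alpha^jl_n^{(1)}$ by $\partial_\alpha^j\Phi(X_{t_{i-1}},y_i,\alpha)$. By the preceding facts, the supremum over $\alpha$ of the error has mean at most $Ch\cdot h^{2\rho-1}=Ch^{2\rho}$. Next replace $y_i$ by $y_i^0$. The supremum of this second error is $O(\sqrt h)$ in $L^2$. Its conditional mean is $O(Rh)$, because $\Phi$ is affine in $yy^\top$. Since $nh^{4\rho}\to0$ and $nh^2\to0$,
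\[
\partial_\alpha l_n^{(1)}(\alpha_0)=\sum_i\xi_i+o_P(\sqrt n),\qquad\xi_i=\partial_\alpha\Phi(X_{t_{i-1}},y_i^0,\alpha_0).
\]
Each component of $\xi_i$ has the form
\begin{equation}\label{chaos}
\tr\big[A(X_{t_{i-1}})(h^{-1}\Delta W_i\Delta W_i^\top-\mathrm{Id})\big],
\end{equation}
where $A$ has entries in $\cC$. The conditional covariance of $\xi_i$ is the integrand in the definition of $I_a$, evaluated at $X_{t_{i-1}}$.

The same replacements and \eqref{mix} show that, for $j=0,2$, $n^{-1}\partial_\alpha^jl_n^{(1)}$ converges in probability to the $j$-th derivative of
\[
-\tfrac12\int\big\{\tr\big(S^{-1}(x,\alpha)S(x,\alpha_0)\big)+\log\det S(x,\alpha)\big\}\pi(dx).
\]
The convergence is uniform, because the derivatives of the next order are uniformly $O_P(1)$. By {\bf[A6]}, the limit has its unique maximum at $\alpha_0$, with Hessian $-I_a$. It follows that $\sup_\alpha l_n^{(1)}(\alpha)-l_n^{(1)}(\alpha_0)=O_P(1)$. It also follows that, uniformly on any shrinking neighborhood of zero,
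\begin{equation}\label{l1exp}
l_n^{(1)}(\alpha_0+u_\alpha)-l_n^{(1)}(\alpha_0)=u_\alpha^\top\sum_i\xi_i-\tfrac n2u_\alpha^\top I_au_\alpha+o_P(1)(1+n|u_\alpha|^2).
\end{equation}

\medskip\noindent{\bf Step 2. Asymptotic independence of the two scores.}
Write $\bar\Delta_n=\sum_{j\le\bar n}\bar s_j$, as in the proof of Theorem \ref{thm:lan}, and let $\chi_j=n^{-1/2}\sum_{(j-1)K<i\le jK}\xi_i$. The fewer than $K$ remaining terms are negligible. The pairs $(\bar s_j,\chi_j)$ are martingale differences for $(\cF_{j\bar h})$. Burkholder's inequality gives $\sum_j\E|\chi_j|^4\le C/\bar n$. Dynkin's formula and \eqref{mix} give $\sum_j\E[\chi_j\chi_j^\top\mid\cF_{(j-1)\bar h}]\pto I_a$.

To bound the cross terms, start $X$ at $x$. Let $\Sigma$ be the sum of \eqref{chaos} over $i\le K$, and let $f\in C_c^\infty$. The matrix $A(X_{t_{i-1}})$ does not depend on the Brownian increments after $t_{i-1}$. Two applications of duality therefore give
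\begin{align*}
\E[f(X_{\bar h})\Sigma]&=h^{-1}\sum_{i\le K}\E\iint_{[t_{i-1},t_i]^2}\tr\big[A(X_{t_{i-1}})D^2_{s,t}f(X_{\bar h})\big]ds\,dt\\
&=\bar h\,\E\big[\nabla^2f(X_{\bar h})\cdot G_2+\nabla f(X_{\bar h})\cdot G_1\big].
\end{align*}
The total weight of these integrals is $h^{-1}Kh^2=\bar h$. Thus Lemma \ref{lem:mall}(i), used with step $\bar h$, shows that $G_1,G_2\in\cG(0)$. Lemma \ref{lem:mall}(ii) then gives $\|\E[\Sigma\mid X_{\bar h}]\|_2\le R$.

The variable $\bar s_j$ depends only on the two endpoints of the $j$-th block, and $\E|\bar s_j|^2=m/\bar n$. Therefore
\[
\sum_j\E\big|\E[\bar s_j\chi_j^\top\mid\cF_{(j-1)\bar h}]\big|\le C\bar n\,(\bar nn)^{-1/2}\le CK^{-1/2}\to0 .
\]
With \eqref{lyap} and \eqref{lln} for the sparser grid, the martingale central limit theorem shows that $(\bar\Delta_n,(nI_a)^{-1/2}\sum_i\xi_i)$ is asymptotically standard normal. The vector
\[
\check\Delta_n=\check J_n^{-1/2}\Big\{\bar J_n^{1/2}\bar\Delta_n+\Big(\sum_i\xi_i,\,0\Big)\Big\}
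\]
is its image under a deterministic matrix with orthonormal rows. Hence $\check\Delta_n\dto\mathcal N(0,\mathrm{Id})$.

\medskip\noindent{\bf Step 3. Conclusion.}
Add \eqref{l1exp} to the expansion \eqref{quad} for $\bar l_n$. This gives \eqref{quad} for $(\check l_n,\check J_n,\check\Delta_n)$, on the ball of radius $\delta_n$ associated with the sparser grid. Outside that ball, $\check l_n-\check l_n(\theta_0)$ tends uniformly to $-\infty$ in probability. This follows from Proposition \ref{prop:global} and the $O_P(1)$ bound of Step 1.

The assertions on $\check\theta_n$ and $\check\Lambda_n$ now follow exactly as in the proofs of Theorems \ref{thm:lan} and \ref{thm:wilks}. No tangent approximation is needed, because $\Theta_0$ is affine. Finally, $\sqrt T\,u_n\to(0,u_\beta)$, so \eqref{noloss} follows from Proposition \ref{prop:info}(ii) applied to $\bar J_n$. \qed

\subsubsection{Proof of Proposition \ref{prop:unif}}

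Fix $t>x/2$ and let $\theta_n=1-t/T$. Let $B$ be the event that no jump of $Z$ in $[0,T]$ exceeds $\theta_n$, so that $P(B)=e^{-t}$. If $W$ and all jumps were observed, the likelihood ratio of $\theta_n$ against $1$ would be $\theta_n^{-N_T}1_B$, where $N_T$ is the number of jumps. This variable differs from $e^t1_B$ by $o_P(1)$. Both have mean one and the second is bounded, so their difference tends to zero in $L^1$.

Let $B'=\{\max_iY_i\le\theta_n\}$, with $Y_i$ as in \eqref{innov}. The events $B$ and $B'$ can differ only in three situations: an interval contains at least two jumps; some $|W_i'|$ exceeds $1/2$; or a jump in an interval $i$ has size within $h+|W_i'|$ of $\theta_n$. Hence
\[
P(B\triangle B')\le nh^2+2ne^{-1/(8h)}+CT\sqrt h\to0 .
\]
Taking conditional expectations given $(Y_i)$, we obtain
\[
\exp\{l_n(\theta_n)-l_n(1)\}=e^t1_{B'}+o_P(1).
\]
Therefore $\liminf P(\Lambda_n>x)\ge e^{-t}$. Letting $t\downarrow x/2$ completes the proof. \qed

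\end{document}
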